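# Robust Online Learning at Additive Cost, for Every Base Learner

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose an online learner has regret $R(T)$ on clean data, and $k$ of the $T$ data points are arbitrary outliers. Tiedemann showed that aggregating copies of such a learner controls the regret on the good points, at a cost of about $\sqrt{kT}$. Van Erven, Sachs, Koolen and Kotłowski obtained an additive cost $O(k)$ in online convex optimization, where harmful outliers are revealed by their gradients.

We show that an additive cost is possible for every hypothesis class and every base learner, even if the outliers cannot be recognised and $k$ is unknown. For convex losses that are bounded on the good points, the robust regret is $O(R(T))+2k$ when $R$ grows like $T^\beta$ with $\beta>1/2$. When $R$ grows like $\sqrt T$, it is $O(R(T)\ln(k+2))+2k$. We prove that this logarithm is necessary up to a factor $\ln\ln k$.

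We also address Tiedemann's closing question, which concerns unbounded losses on the good points. For mixable losses no bound is needed: the robust regret is at most $R+k+\sqrt{2kR}$, with a nearly matching lower bound. For convex losses the bound need not be known, provided $k$ is.

# 1 Introduction

A regret guarantee usually rests on a promise about the data, and one point that breaks the promise can void it. We ask how much of the guarantee can be recovered without looking inside the algorithm. We begin with the setting.

**Definition 1.1.** (Online Learning with Outliers)
In round $t\in[T]=\{1,\dots,T\}$ the learner sees $x_t$ and predicts $\hat y_t$ in a convex set $\mathcal D$. It then sees $y_t$ and suffers $\ell_t(\hat y_t)=\mathcal L(\hat y_t,y_t)\ge0$. A hypothesis $h\in\mathcal H$ suffers $c_t(h)=\mathcal L(h(x_t),y_t)\ge 0$. The class $\mathcal H$ is arbitrary, and its predictions need not lie in $\mathcal D$. An unknown set $\mathcal I\subseteq[T]$ of rounds is *good*, and the other $k$ rounds are *outliers*. Following [17],

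$$\text{Robust-Regret}_T(\mathcal H,\mathcal I)=\sup_{h}\sum_{t\in\mathcal I}\big(\ell_t(\hat y_t)-c_t(h)\big),$$

where $h$ ranges over the hypotheses with finite loss on $\mathcal I$.

**Definition 1.2.** (Base Learner and Clean Regret)
A base learner is a deterministic map from a training sequence and a new input to $\mathcal D$. For $A\subseteq[T]$, *copy $A$* is trained only on the rounds in $A$. Its prediction on $x_t$, after training on $A\cap[t-1]$, is $a_t^A$. The base learner has *clean regret* $R$ if

$$\sum_{t\in A}\big(\ell_t(a_t^A)-c_t(h)\big)\le R(|A|)\qquad\text{for all }A\subseteq\mathcal I,\ h\in\mathcal H. \tag{1}$$

Here $R:[0,\infty)\to[0,\infty)$ is concave and non-decreasing.

Any worst-case guarantee for clean sequences gives (1). Nothing is assumed about a copy that has been trained on an outlier. Our upper bounds hold for each stream and each $h$ separately. They therefore cover adaptive adversaries, and they need (1) only for the comparator of interest.

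## Meta-Algorithms: Leaving Out Data Points & Adaptive Regret

Tiedemann [17] gives two reductions for convex losses in $[0,1]$. The first (Theorem 4.1 there) runs one copy for each possible set of $k$ outliers. After tuning, its robust regret is $R(T)+O(\sqrt{(k+1)T\ln T})$. The second applies a strongly adaptive algorithm to the intervals between outliers. It needs no knowledge of $k$ and gives $O(\sqrt{(k+1)T}\ln T)$ when $R(n)=O(\sqrt n)$. For mixable losses, the specialist algorithm of [10] applied to the first construction gives $R(T)+\ln\binom Tk$.

## Online Convex Optimization: Filtering Gradients

The closest later work is by van Erven et al. [9]. Given $k$, they discard the largest gradients and obtain robust regret $O(DG(\sqrt T+k))$, where $D$ is the diameter of the domain and $G$ is the largest gradient norm on a good round. They also prove that a term linear in $k$ is unavoidable. Additive bounds have since been obtained for dynamic regret with strongly convex losses [2] and for unconstrained domains [18].

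The filter of [9] needs a convex parametrization, and a base guarantee that survives the outliers it lets through. Neither need be available. Whether a point respects a margin, say, depends on the unknown comparator, and no gradient norm reveals it. The authors of [9] also consider aggregating one learner per subset of rounds, and set this aside because the specialist bound has a $\sqrt{kT\ln(T/k)}$ overhead. We show that a different aggregation of subsets avoids it.

| Method | Setting | $k$ known | Robust regret |
|---|---|---|---|
| Leaving out [17] | convex, any class | yes | $R(T)+O(\sqrt{kT\ln T})$ |
| Strongly adaptive [17] | convex, $R(n)=O(\sqrt n)$ | no | $O(\sqrt{kT}\ln T)$ |
| Gradient filter [9] | convex optimization | yes | $O(DG(\sqrt T+k))$ |
| Specialists [10] | mixable, any class | yes | $R(T)+\ln\binom Tk$ |
| **Theorem 2.1** | mixable, any class | no | $O(R(T)+k)$ |
| **Theorem 3.2** | convex, $R(n)=Cn^\beta$, $\beta>\frac12$ | no | $O(R(T))+2k$ |
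| **Theorem 3.2** | convex, $R(n)=C\sqrt n$ | no | $O(R(T)\ln k)+2k$ |

Table 1: Robust regret bounds for $k\ge2$ and $C\ge1$. The last three rows hold for any class.

## Aggregation Techniques

We use several existing ideas. Section 2 combines specialists [10] with the inequality behind Soft-Bayes [15]. Section 3 uses the Prod update [7], anchored at a baseline as in [16], within algorithmic chaining [5, 11]. Training copies on the rounds where they err is familiar from classification [3, 12], and [1] chains over learners trained on random subsequences. The new step is Lemma 3.1, which extracts the variance bounds needed for chaining from a bare regret guarantee.

## Outline

Section 2 treats mixable losses, where leaving out points at random is enough. Section 3 proves the main theorem, for convex losses, and removes the need to know a loss bound. Section 4 shows that its logarithmic factor is necessary. The lower bounds are proved in the appendices.

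# 2 A First Pass: Mixable Losses

## 2.1 Framework

In this section losses may be arbitrarily large, or infinite, in every round. We assume a rule $\mathrm{Mix}$ that maps finitely supported distributions $v$ on $\mathcal D$ to predictions, such that

$$e^{-\ell_t(\mathrm{Mix}(v))}\ge \mathbb E_{a\sim v}\,e^{-\ell_t(a)}\qquad\text{for all }t\in\mathcal I. \tag{2}$$

This covers the log loss. After rescaling, it also covers exp-concave losses and the squared loss with good labels in a known interval.

We write $R=R(T)$ and assume $R>0$. Let $P_p$ be the distribution on subsets of $[T]$ that includes each round independently with probability $p$. For $k\ge1$, let $\Lambda_k(R)$ be the solution $\Lambda\ge k$ of

$$\Lambda-k-k\ln(\Lambda/k)=R.$$

Applying $e^s\ge1+s+s^2/2$ with $s=\sqrt{2R/k}$ shows that $\Lambda_k(R)\le R+k+\sqrt{2kR}$.

## 2.2 Robust Online Learning via Leaving Out Points at Random

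Guessing the exact set of outliers costs $\ln\binom Tk$. A random subset merely has to avoid them, which happens with probability $(1-p)^k$ whatever the value of $T$.

**Algorithm 1:** Random Specialists

**Input:** a prior $\pi$ on subsets of $[T]$. Initialize $w(A)=\pi(A)$.
**for** $t=1$ **to** $T$ **do**

1. Predict $\hat y_t=\mathrm{Mix}(v_t)$, where $v_t$ is the law of $a_t^A$ when $A\ni t$ is drawn proportionally to $w(A)$.
2. For all $A\ni t$, multiply $w(A)$ by $\exp(\ell_t(\hat y_t)-\ell_t(a^A_t))$. Skip this step if $\ell_t(\hat y_t)=\infty$ or if it would increase the total weight.

**Theorem 2.1.** (Regret Bound for Algorithm 1)
Assume (1) and (2).

1. With $\pi=P_p$ and $0<p<1$, the robust regret is at most $\big(R+k\ln\frac1{1-p}\big)/p$. This is $2R+2k\ln2$ for $p=\frac12$. For $k\ge1$ and $p=1-k/\Lambda_k(R)$, it is $\Lambda_k(R)$.
2. With $\pi=\int_0^1P_p\,dp$, which depends on neither $k$ nor $R$, the robust regret is at most $\Lambda_{k+1}(R+\ln(k+1))$.

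*Proof.* Fix $h$ with finite loss on $\mathcal I$. Put $r_t=\ell_t(\hat y_t)-c_t(h)$ and $V=\sum_{t\in\mathcal I}r_t$.

In a good round, copy $\{t\}$ has positive weight, and it has finite loss by (1). By (2), the update is therefore never skipped in a good round. So by (1), each $A\subseteq\mathcal I$ ends with weight at least $\pi(A)\exp(\sum_{t\in A}r_t-R)$. The total weight is at most $1$. For $\pi=P_p$ this gives

$$1\ge e^{-R}(1-p)^k\prod_{t\in\mathcal I}(1-p+pe^{r_t})\ge e^{-R}(1-p)^ke^{pV},$$

where the last step is Jensen's inequality. Part 1 follows.

For part 2, the same bound holds after integrating over $p$. Let $\kappa=k+1$. We may assume $V\ge\kappa$. Substituting $q=1-p$,

$$1\ge e^{V-R}\int_0^{\kappa/V}q^ke^{-qV}dq\ge e^{V-R-\kappa}\,\frac{(\kappa/V)^\kappa}{\kappa}.$$

Hence $V-\kappa-\kappa\ln(V/\kappa)\le R+\ln\kappa$. □

The function $\Lambda_k$ is essentially the best possible. Recall that for $N$ experts under the log loss, the Bayes mixture has regret $R=\ln N$.

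**Theorem 2.2.** (Lower Bound for Mixable Losses)
Let $k\ge1$, let $R=\ln N>3\ln(k+2)$, and let $T\ge(k+2)\Lambda_k(R)$. For $N$ experts under the log loss with $k+2$ labels, every learner has robust regret at least

$$\Lambda_k\big(R-3\ln(k+2)\big)-1$$

on some stream with at most $k$ outliers.

The proof is in appendix A. In particular, for fixed $k$ and large $T$, the minimax robust regret of $N$ experts is $\ln N+k\ln\ln N+O_k(1)$.

### Computational Complexity

Algorithm 1 runs $2^T$ copies. A single learner suffices if $\mathcal H\subset\mathbb R^d$ is compact and convex and, on good rounds, $c_t$ is differentiable with $e^{-c_t}$ concave.

After playing $h_t$, let $z_t(h)=1+\langle\nabla c_t(h_t),h_t-h\rangle$. On good rounds, concavity gives $z_t(h)\ge e^{c_t(h_t)-c_t(h)}$. If $z_t$ is undefined, or negative somewhere on $\mathcal H$, replace it by the constant $1$.

The losses $-\ln\frac{1+z_t}2$ are $1$-exp-concave and vanish at $h_t$. On such losses, the exponentially weighted algorithm of [13] has regret at most $R=d(1+\ln(T+1))$. Letting it choose $h_t$ gives

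$$R\ge\sum_{t=1}^T\ln\frac{1+z_t(h)}2\ge\frac12\sum_{t\in\mathcal I}\big(c_t(h_t)-c_t(h)\big)-k\ln2.$$

The robust regret is thus at most $2d(1+\ln(T+1))+2k\ln 2$, with no gradient bound and no knowledge of $k$.

# 3 Robust Online Learning for Convex Losses

## 3.1 Framework

We now assume that in each good round $\ell_t$ is convex and maps $\mathcal D$ to $[0,1]$. Outlier losses and hypothesis losses remain unbounded. We write $\bar\ell_t^A=\min\{\ell_t(a_t^A),1\}$ for the clipped loss of copy $A$.

Aggregating with one step size $\eta$ costs about $k/\eta+\eta T$, which is the source of the $\sqrt{kT}$ term. We use many step sizes. Copies trained on few points avoid the outliers cheaply, so we can aggregate them with a small step size. They then serve as baselines that reduce the variance of better-trained copies, which allows a larger step size.

## 3.2 Robust Online Learning via Tilted Subsamples

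We need copies whose losses track those of the comparator round by round. A regret bound controls only a sum. However, if rounds on which the copy does badly are sampled more often, that sum acquires a quadratic term.

Fix $h$ and $\lambda\in(0,1]$. For $t\in\mathcal I$ let

$$r_t^A=\max\{\bar\ell_t^A-c_t(h),\,-1/\lambda\}\in[-1/\lambda,1].$$

**Lemma 3.1.** (Tilted Subsampling)
Assume (1). For each $p\in(0,\frac12]$ there is a distribution $Q$ on subsets of $\mathcal I$ such that $\mu=\mathbb E_Q\sum_{t\in\mathcal I}r_t^A$ and $v=\mathbb E_Q\sum_{t\in\mathcal I}(r_t^A)^2$ satisfy

$$\mu+\lambda v\le\frac{R(2pT)}p,\qquad \mathrm{KL}(Q\|P_p)\le2p(\lambda^2v+k).$$

*Proof.* Generate $A$ in time order. Include round $t$ with probability $q_t=p(1+\lambda r_t^A)$ if $t\in\mathcal I$, and with probability $q_t=0$ otherwise. This is well defined, because $r_t^A$ depends only on $A\cap[t-1]$ and $0\le q_t\le2p$.

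If $q_t>0$, then $r_t^A=\ell_t(a_t^A)-c_t(h)$. So by (1) and the concavity and monotonicity of $R$,

$$p(\mu+\lambda v)=\mathbb E\sum_{t\in\mathcal I}q_tr_t^A=\mathbb E\sum_{t\in A}\big(\ell_t(a_t^A)-c_t(h)\big)\le R(\mathbb E|A|)\le R(2pT).$$

The relative entropy between Bernoulli distributions satisfies $\mathrm{kl}(q,p)\le\frac{(q-p)^2}{p(1-p)}$. This is at most $2p\lambda^2(r_t^A)^2$ in a good round and at most $2p$ in an outlier round. The chain rule gives the second claim. □

The distribution $Q$ depends on $h$ and $\mathcal I$, and it appears only in the analysis. We will also use that, for $t\in\mathcal I$ and any $A,A'$,

$$(\bar\ell_t^A-\bar\ell_t^{A'})^2\le2(r_t^A)^2+2(r_t^{A'})^2. \tag{3}$$

Indeed, if neither value is truncated at $-1/\lambda$, the left side equals $(r_t^A-r_t^{A'})^2$. Otherwise the right side is at least $2$.

## 3.3 Robust Online Learning via Chaining

Let $J$ be the least positive integer with $6^J\ge\sqrt T$, so that $6^J\le6\sqrt T$. Define

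$$\eta_j=\frac{6^{j-J}}{72},\qquad\rho_i=\frac{36^{-i}}9,\qquad\pi=\sum_{i\ge1}2^{-i}P_{\rho_i}.$$

The algorithm has a root $(0,\emptyset)$ and a node $(j,A)$ for each $j\in[J]$ and $A\subseteq[T]$. Each node mixes its own copy with all nodes of the next layer.

**Algorithm 2:** Chained Subsampling

For every node $(j,A)$ with $j<J$ and every $A'\subseteq[T]$, initialize $w^{j,A}(A')=\pi(A')$.
**for** $t=1$ **to** $T$ **do**

1. Set $\hat y_t^{J,A}=a_t^A$. For $j=J-1,\dots,0$ set
$$\hat y_t^{j,A}=\frac{a_t^A+\sum_{A'}w^{j,A}(A')\,\hat y_t^{j+1,A'}}{1+\sum_{A'}w^{j,A}(A')}.$$
2. Predict $\hat y_t=\hat y_t^{0,\emptyset}$ and receive $y_t$.
3. Compute surrogate losses $u_t^{j,A}\in[0,1]$ by the recursion of step 1, with $\bar\ell_t^A$ in place of $a_t^A$.
4. Multiply each $w^{j,A}(A')$ by $1-\eta_{j+1}\big(u_t^{j+1,A'}-\bar\ell_t^A\big)$.

The algorithm uses neither $k$, $R$ nor $\mathcal H$.

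**Theorem 3.2.** (Regret Bound for Algorithm 2)
Let the base learner have clean regret $R$, and let $\nu=\min\{J,\lceil\log_6(k+2)\rceil\}$. Then

$$\text{Robust-Regret}_T(\mathcal H,\mathcal I)\le100\sum_{i=1}^{\nu}6^iR\big(T/36^i\big)+160\,\nu\sqrt T+2k.$$

In particular, suppose $R(n)=Cn^\beta$ with $C\ge1$. If $\frac12<\beta\le 1$, the bound is $O_\beta(R(T))+2k$. If $\beta=\frac12$, it is at most $260\lceil\log_6(k+2)\rceil R(T)+2k$.

*Proof.* We analyze one node, link the layers, and then insert the distributions of Lemma 3.1.

*Step 1: one node.* Let $\psi_\eta(z)=-\eta^{-1}\ln(1-\eta z)$. For $|x|\le\frac12$, differentiation shows that $x+x^2/3\le-\ln(1-x)\le x+x^2$. So if $|a|\le1$, $|a+b|\le1$ and $\eta\le\frac1{12}$, then

$$\psi_\eta(a+b)\le a+2\eta a^2+b+2\eta b^2\le\psi_{6\eta}(a)+b+2\eta b^2. \tag{4}$$

Define $\Phi_j(A)=\sum_{t=1}^T\psi_{\eta_{j+1}}(u_t^{j,A}-\bar\ell_t^A)$. Note that $\Phi_J(A)=0$.

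Consider a node with $j<J$, and let $W_t=1+\sum_{A'}w^{j,A}(A')$ be its total weight at the start of round $t$. The update gives

$$W_1=2,\qquad W_{t+1}=W_t\big(1-\eta_{j+1}(u_t^{j,A}-\bar\ell_t^A)\big).$$

Hence $\eta_{j+1}\Phi_j(A)=\ln2-\ln W_{T+1}$. Since $W_{T+1}\ge1$,

$$\Phi_j(A)\le\frac{\ln2}{\eta_{j+1}}. \tag{5}$$

We also have $W_{T+1}\ge\sum_{A'}\pi(A')\exp\big(-\eta_{j+1}\sum_t\psi_{\eta_{j+1}}(u_t^{j+1,A'}-\bar\ell_t^A)\big)$. Change measure to any distribution $Q$ and apply Jensen's inequality. Then use (4) with $a=u_t^{j+1,A'}-\bar\ell_t^{A'}$ and $b=\bar\ell_t^{A'}-\bar\ell_t^A$. This gives

$$\Phi_j(A)\le\frac{\ln2+\mathrm{KL}(Q\|\pi)}{\eta_{j+1}}+\mathbb E_{A'\sim Q}\Big[\Phi_{j+1}(A')+\sum_{t=1}^T\Big(\bar\ell_t^{A'}-\bar\ell_t^A+2\eta_{j+1}(\bar\ell_t^{A'}-\bar\ell_t^A)^2\Big)\Big]. \tag{6}$$

*Step 2: linking the layers.* Take any depth $s\in[J]$ and independent sets $A_j\sim Q_j$ for $j\le s$. Put $A_0=\emptyset$, $\Delta_{j,t}=\bar\ell_t^{A_j}-\bar\ell_t^{A_{j-1}}$ and $u_t=u_t^{0,\emptyset}$.

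Start from $\sum_t(u_t-\bar\ell_t^\emptyset)\le\Phi_0(\emptyset)$. Apply (6) $s$ times, and finish with (5) if $s<J$. The linear terms telescope, and $\frac76\ln2<1$, so

$$\sum_{t=1}^T\big(u_t-\mathbb E\bar\ell_t^{A_s}\big)\le\sum_{j=1}^s\Big(\frac{1+\mathrm{KL}(Q_j\|\pi)}{\eta_j}+2\eta_j\,\mathbb E\sum_{t=1}^T\Delta_{j,t}^2\Big). \tag{7}$$

*Step 3: choosing the distributions.* Fix $h$. Put $\lambda=6^{\nu-J}$, and $p_j=\rho_{\nu+1-j}$ for $j\in[\nu]$. Then

$$\eta_j=\tfrac14\lambda\sqrt{p_j},\qquad\sum_{j=1}^\nu\sqrt{p_j}\le\tfrac1{15}.$$

Let $Q_j,\mu_j,v_j$ be given by Lemma 3.1 for $p_j$ and $\lambda$, and let $s\le\nu$. Because $\pi\ge2^{-\nu}P_{p_j}$,

$$\frac{1+\mathrm{KL}(Q_j\|\pi)}{\eta_j}\le\frac{1+\nu\ln2}{\eta_j}+8\lambda\sqrt{p_j}\,v_j+\frac{8\sqrt{p_j}\,k}\lambda.$$

For $j=1$, the quadratic term in (7) is at most $2\eta_1T\le\sqrt T/6$. For $j\ge2$, it is at most $2\eta_j(2v_j+2v_{j-1}+k)$ by (3). The quadratic terms thus contribute at most $4\eta_j+4\eta_{j+1}=7\lambda\sqrt{p_j}$ to the coefficient of $v_j$. Moreover,

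$$\sum_{j\le J}2\eta_j\le\tfrac1{30},\qquad\sum_{j\le J}\frac1{\eta_j}\le86.4\sqrt T,\qquad 1+\nu\ln 2\le1.7\nu.$$

In a good round, convexity gives $\ell_t(\hat y_t)\le u_t$, and we have $\bar\ell_t^{A_s}-c_t(h)\le r_t^{A_s}$. Removing the outliers from the left side of (7) costs at most $k$. The terms in $k$ add up to at most $k+\frac k{30}+\frac{8k}{15\lambda}\le\frac{2k}\lambda$. Therefore, for every $s\le\nu$,

$$\sum_{t\in\mathcal I}\big(\ell_t(\hat y_t)-c_t(h)\big)\le\mu_s+15\sum_{j=1}^s\sqrt{p_j}\,\lambda v_j+148\,\nu\sqrt T+\frac{2k}\lambda. \tag{8}$$

*Step 4: choosing the depth.* Lemma 3.1 gives $\lambda v_j\le R(2p_jT)/p_j-\mu_j$. This is weak when $\mu_j$ is very negative, but then layer $j$ already beats $h$. We therefore choose $s$ to minimize $\mu_s$ over $[\nu]$. The first two terms of (8) are then at most

$$15\sum_{j=1}^s\frac{R(2p_jT)}{\sqrt{p_j}}+\Big(1-15\sum_{j=1}^s\sqrt{p_j}\Big)\mu_s.$$

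The coefficient of $\mu_s$ lies in $[0,1]$. Since $\sqrt{p_\nu}=\frac1{18}$, Lemma 3.1 gives $\mu_s\le\mu_\nu\le18R(2p_\nu T)/\sqrt{p_\nu}$. The last display is thus at most

$$33\sum_{i=1}^\nu\frac{R(2\rho_iT)}{\sqrt{\rho_i}}\le99\sum_{i=1}^\nu6^iR(T/36^i).$$

If $\nu=J$, then $2k/\lambda=2k$. Otherwise $6^\nu\ge k$, and $2k/\lambda\le2\cdot6^J\le12\sqrt T$. This proves the general bound.

For $R(n)=Cn^\beta$, the $i$th summand equals $6^{-(2\beta-1)i}R(T)$. If $\beta>\frac12$, the sum is geometric and $\nu\sqrt T=O_\beta(T^\beta)$. If $\beta=\frac12$, each summand equals $R(T)\ge\sqrt T$. □

For example, take $R(n)=\sqrt n$ and $k=\sqrt T$. Both bounds of [17] are then of order at least $T^{3/4}$, whereas Theorem 3.2 gives $O(\sqrt T\ln T)$. For every $\beta<1$, the robust regret is sublinear whenever $k=o(T)$.

### Computational Complexity

Algorithm 2 maintains $O(J4^T)$ weights. No meta-algorithm with the same guarantee can run in polynomial time, unless parities can be learned with noise in polynomial time.

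To see this, take parities on $\{0,1\}^d$ with the absolute loss. Gaussian elimination makes at most $d$ mistakes on correctly labelled data, so it has clean regret $\sqrt{dn}$. Use $T=d^2$ uniform inputs, and flip each label with probability $0.01$. The flipped rounds are the outliers.

The bound gives $0.99\sum_t\mathbb E|\hat y_t-h(x_t)|\le(0.02+o(1))T$ for the true parity $h$. So with probability at least $\frac12$, the rounded predictor of a random round has error at most $\frac1{10}$. Comparing its values at $x$ and $x\oplus e_i$ for random $x$ then recovers each coefficient of $h$.

## 3.4 No Need for a Known Loss Bound

Suppose that on good rounds the losses are convex but have no known range. Round $t$ reveals a number $M_t\in[0,\infty]$ with $M_t\ge\sup_{a\in\mathcal D}\ell_t(a)$. We want a bound in terms of $M=\max_{t\in\mathcal I}M_t$ only. We obtain one by adapting the top-$k$ threshold of [9]. Let $U(k)$ denote the bound of Theorem 3.2, which is non-decreasing in $k$.

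**Theorem 3.3.** (Regret Bound for an Unknown Loss Range)
Suppose that $M<\infty$, that (1) holds with right side $R(|A|)\max_{t\in A}M_t$, and that an upper bound $k$ on the number of outliers is known. Then robust regret at most $4M\big(U(2k+1)+k+1\big)$ can be achieved without knowing $M$.

*Proof.* Let $\tau_t$ be the $(k+1)$th largest of $M_1,\dots,M_{t-1}$, rounded up to an integer power of two. Set $\tau_t=0$ if that value is zero or does not exist. Any $k+1$ rounds include a good one, so $\tau_t\le2M$.

An *epoch* is a maximal run of rounds with the same threshold $\tau$. If $\tau>0$, run a fresh instance of Algorithm 2 on the losses divided by $\tau$. If $\tau=0$, predict arbitrarily. Call round $t$ *high* if $M_t>\tau_t$.

An epoch has at most $k+1$ high rounds. Count them as additional outliers, and pad the epoch to length $T$ with rounds of zero loss. By Theorem 3.2, the regret on the remaining good rounds of the epoch is at most $\tau U(2k+1)$. This also holds when $\tau=0$. The distinct thresholds sum to at most $4M$.

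It remains to bound the good high rounds. If $t$ is high and $M_t\in(2^{i-1},2^i]$, then $\tau_t\le2^{i-1}$, so at most $k$ earlier values exceed $2^{i-1}$. Hence there are at most $k+1$ such rounds for each $i\in\mathbb Z$. Their total loss is at most $(k+1)\sum_{i:\,2^{i-1}<M}2^i\le4M(k+1)$. □

# 4 The Logarithmic Factor Is Necessary

The gradient filter of [9] tolerates $\sqrt T$ outliers at the price of a constant factor. One might expect the same for every base learner with square-root regret. This is false.

**Theorem 4.1.** (Lower Bound at the Square-Root Rate)
There is a constant $c>0$ with the following property. For infinitely many $T$, there is a problem as in section 3.1, with a finite class $\mathcal H$ and a random stream, such that:

1. there are at most $k\le\sqrt T$ outliers, where $\ln k=\Theta(\ln T)$;
2. some base learner has clean regret $R(n)=C_T\sqrt n$ on every realization, where $1\le C_T=O(\ln^2T)$;
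3. every learner has expected robust regret at least $c\,R(T)\ln k/\ln\ln k$.

The proof is in appendix B. The bound applies to all learners, including those that know $\mathcal H$ and ignore the base learner. At this rate, Theorem 3.2 can therefore be improved by at most a factor $O(\ln\ln k)$ in general.

# 5 Conclusion

We showed that a regret guarantee on clean data alone yields robust regret that is additive in the number of outliers. For convex losses, the guarantee is preserved up to a constant at every polynomial rate above $\sqrt T$. At the rate $\sqrt T$, the worst-case loss is a factor between $\ln k/\ln\ln k$ and $\ln k$. For mixable losses, no boundedness is required and the price of outliers is essentially $\Lambda_k$.

For Lipschitz online convex optimization with known $k$, the filter of [9] remains preferable, since it is efficient and loses no logarithm. Open questions include the remaining $\ln\ln k$ gap, and which further classes admit an efficient additive reduction.

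# A Lower Bound for Mixable Losses

Here we prove Theorem 2.2. The argument counts surviving experts, as in the binomial weighting analysis of [4].

*Proof.* Put $K=k+2$, $\delta=1/K$ and $g=-\ln(1-\delta)$. Let $\Lambda=\Lambda_k(R-3\ln K)$ and $n=\lfloor\Lambda/g\rfloor$. Since $g\ge\delta$, we have $n\le T$.

In each of the first $n$ rounds, every expert excludes one label and is uniform on the others. It *misses* if the excluded label occurs. The adversary sorts the experts by their number of misses and assigns the excluded labels cyclically. It then picks a label to which the learner gives probability at most $1/K$. Every expert that does not miss gains at least $g$ on the learner. For a randomized learner, use its mean forecast and Jensen's inequality. After round $n$, all experts predict the outcome with certainty.

Let $S_j(t)$ count the experts with at most $j$ misses after $t$ rounds, with $S_{-1}=0$. At most $\lceil\delta(S_j(t)-S_{j-1}(t))\rceil$ experts with exactly $j$ misses miss in the next round. So

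$$S_j(t+1)\ge(1-\delta)S_j(t)+\delta S_{j-1}(t)-1.$$

By induction on $t$,

$$S_j(t)\ge N\Pr(\mathrm{Bin}(t,\delta)\le j)-(j+1)K.$$

A Poisson variable with mean $g$ is positive with probability $\delta$. Hence $\mathrm{Bin}(n,\delta)$ is stochastically dominated by $\mathrm{Poisson}(\Lambda)$. Using $k!\le e\sqrt k\,(k/e)^k$ and the definition of $\Lambda$,

$$N\Pr(\mathrm{Bin}(n,\delta)\le k)\ge Ne^{-\Lambda}\frac{\Lambda^k}{k!}\ge\frac{K^3}{e\sqrt k}>(k+1)K.$$

The last step uses $K^2>(k+1)(k+3)$ and $k+3>e\sqrt k$.

Thus some expert has at most $k$ misses. Declare those rounds outliers. The robust regret is then at least $(n-k)g\ge\Lambda-(k+1)g\ge\Lambda-1$. □

# B Lower Bound at the Square-Root Rate

Here we prove Theorem 4.1. We build a problem with $m$ levels, each of which contributes equally to the regret on the full stream. On a short subsequence, a hypothesis can do well at one level only by revealing its predictions at all lower levels. On a long subsequence, knowing that the data are clean nearly identifies the hypothesis. The levels use nested random codebooks, as in superposition coding [8].

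We use three standard facts.

- For an integer $i=qw$ with $0\le i\le w$, we have $2^{-w}\binom wi\ge e^{-w\,\mathrm{kl}(q,1/2)}/(w+1)$ [8].
- A sum of $n$ values sampled without replacement from a population in $[-1,1]$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2n)}$ [14].
- Exponential weights with a decreasing step size, run on $N$ experts with gains in $[-1,1]$, has regret $O(\sqrt{n\ln N})$ after $n$ rounds, for all $n$ simultaneously [6, Theorem 2.3].

*Proof.* Let $m$ be a large even integer. Set

$$\gamma=m^3,\quad w=\gamma^{20m},\quad T=m^2w,\quad k=\sqrt w,\quad n_0=\gamma^{14m},$$

$$b_j=m^2\gamma^{2j},\qquad q_j=6m^2b_{j-1}=6b_j/m^4,\qquad\tau_j=2\sqrt{b_jw}.$$

Then $\ln T\le m^2$ and $\ln k=30m\ln m$, so $m=\Theta(\ln k/\ln\ln k)$. Both $w$ and the $\tau_j$ are even integers.

*The stream.* The label $y_t=(\varepsilon_{t,1},\dots,\varepsilon_{t,m})$ consists of independent uniform signs, one per *level*. The input is $x_t=(t,y_1,\dots,y_{t-1})$. We take $\mathcal D=[-1,1]^m$ and

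$$\ell_t(a)=\frac12-\frac12\sum_{j=1}^m\gamma^{-j}\varepsilon_{t,j}a_j\in[0,1].$$

The rounds are divided into $m^2$ consecutive blocks of length $w$.

*The codebooks.* A word $z\in\{\pm1\}^w$ *matches* $\varepsilon\in\{\pm1\}^w$ at level $j$ if $\langle z,\varepsilon\rangle=\tau_j$. By the first fact and $\mathrm{kl}(q,\frac12)\le(2q-1)^2$, a uniform word matches with probability $\sigma_j\ge e^{-4b_j}/(w+1)$. Put $N_j=\lceil2w/\sigma_j\rceil\le e^{5b_j}$.

An *index* is a tuple $\theta=(\theta_1,\dots,\theta_m)$ with $\theta_j\in[N_j]^{m^2}$. Its level-$j$ *key* is $\theta_{<j}=(\theta_1,\dots,\theta_{j-1})$. There are at most $e^{q_j}$ keys at level $j$, and at most $e^{q_{m+1}}$ indices.

For each level $j$ and each key at that level, independently draw a codebook of $N_j$ independent uniform words. In block $\beta$ at level $j$, the index $\theta$ *prescribes* word number $\theta_{j,\beta}$ from the codebook of $\theta_{<j}$. A level-$j$ key thus determines the prescribed words at all lower levels, in all blocks. Finally, for each index independently, let $O_\theta$ be the set of values of $k$ independent uniform draws from $[T]$.

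Let $\varepsilon\in\{\pm1\}^w$, and let $S\subseteq[w]$ have size at most $n_0$. The pair $(\varepsilon,S)$ *flags* a level-$j$ key if the key's codebook contains a matching word $z$ with

$$\sum_{i\in S}z_i\varepsilon_i>3\sqrt{q_j|S|}. \tag{9}$$

We claim that, with positive probability, the following hold together.

(a) Every codebook contains a match for every $\varepsilon$.

(b) Every pair $(\varepsilon,S)$ flags fewer than $w$ keys at each level.

(c) Every set of $n_0$ rounds is disjoint from $O_\theta$ for fewer than $T$ indices $\theta$.

Property (a) fails with probability at most $\sum_j2^we^{q_j}e^{-2w}=o(1)$. For the other two, note that if independent events have probabilities summing to at most $s$, then at least $i$ of them occur with probability at most $s^i$.

For (b), fix $(\varepsilon,S)$ with $S\neq\emptyset$. Conditionally on a match, the products $z_i\varepsilon_i$ are a uniformly permuted list of signs with sum $\tau_j$. Their sum over $S$ has mean $|S|\tau_j/w\le\sqrt{|S|}$, because $\sqrt{n_0}\,\tau_j/w\le2m\gamma^{-2m}$. So by the second fact, (9) has conditional probability at most $e^{-2q_j}$. The flagging probabilities of all level-$j$ keys therefore sum to at most

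$$e^{q_j}N_j\sigma_je^{-2q_j}\le3we^{-q_j}\le\tfrac18.$$

Thus (b) fails with probability at most $m4^w8^{-w}=o(1)$.

For (c), the probabilities that the sets $O_\theta$ avoid a fixed set of $n_0$ rounds sum to at most

$$\exp(q_{m+1}-kn_0/T)=\exp(6m^4\gamma^{2m}-\gamma^{4m}/m^2)\le\tfrac14.$$

Thus (c) fails with probability at most $2^T4^{-T}$. We fix codebooks and sets $O_\theta$ with all three properties.

*The hypotheses.* The *nominal* prediction of $\theta$ follows its prescribed words up to and including the first block in which one of them fails to match the signs of its level. After that block it is $0$. This is a function of $x_t$. The hypothesis $h_\theta$ makes the nominal prediction, except on $O_\theta$, where it outputs a special symbol with loss $T$. Let $\mathcal H=\{h_\theta\}$.

*Every learner has large robust regret.* Given the signs, (a) lets us choose $\theta_1,\dots,\theta_m$ in turn so that all prescribed words match. The total nominal loss of this index is

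$$\frac T2-\frac{m^2}2\sum_{j=1}^m\gamma^{-j}\tau_j=\frac T2-m^3\sqrt T.$$

Every learner has expected total loss $T/2$. Take $\mathcal I=[T]\setminus O_\theta$. The expected robust regret is then at least $m^3\sqrt T-k\ge\frac12m^3\sqrt T$.

It remains to give a base learner with regret $O(m^2\sqrt n)$ against every $h_\theta$, on every subsequence of length $n$ of every realization. The theorem then follows with $C_T=\Theta(m^2)$.

*The base learner, first $n_0$ training points.* For each block and each level $j$, run a fresh instance of exponential weights for coordinate $j$, with these experts:

- the constant $0$;
- an inner instance of exponential weights over the words of all level-$j$ codebooks, of which there are at most $e^{6b_j}$;
- the level-$j$ word prescribed for this block by each key of a level above $j$ that was flagged in an earlier block.

A block flags keys through its signs at the relevant level and the positions of its training points. Later inputs contain these signs, so the base learner can compute the flags. By (b), there are at most $mT+2$ experts.

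Fix $\theta$. Since the special symbol only increases the loss, we may compare with its nominal predictions. Let $n_\beta$ be the number of training points of this phase in block $\beta$. The outer instance has regret $O(m\sqrt{n_\beta})$ against each of its experts. After multiplying by the level weight $\gamma^{-j}$, the inner instance shows that the regret at level $j$ in block $\beta$ is always

$$O\big(\gamma^{-j}\sqrt{b_jn_\beta}\big)=O(m\sqrt{n_\beta}).$$

It is only $O(\gamma^{-j}\sqrt{q_jn_\beta})=O(\sqrt{n_\beta}/m)$ in each of three cases:

- the nominal prediction is $0$;
- the prescribed word does not satisfy (9) on the training points;
- a key of $\theta$ at a level above $j$ was flagged in an earlier block.

Let $e_\beta$ be the number of levels in block $\beta$ to which none of these cases applies.

Consider first the blocks before the first failure to match. Let $F_\beta$ be the highest level at which a word of $\theta$ has satisfied (9) in blocks $1,\dots,\beta$, or $0$ if there is none. Each such word flags the corresponding key of $\theta$. So a level counted by $e_\beta$ lies between $F_{\beta-1}$ and $F_\beta$, and $e_\beta\le1+F_\beta-F_{\beta-1}$. In the first block with a failure, $e_\beta\le m$. Afterwards, $e_\beta=0$.

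There are $m^2$ blocks, and the increments of $F$ sum to at most $m$. The triangle inequality therefore gives $(\sum_\beta e_\beta^2)^{1/2}\le3m$. By the Cauchy–Schwarz inequality, the regret of this phase is

$$O\Big(\sum_\beta(1+me_\beta)\sqrt{n_\beta}\Big)=O(m^2\sqrt n).$$

*The base learner, later training points.* If $O_\theta$ contains one of the first $n_0$ training rounds, then $h_\theta$ has already lost $T$, and the regret against it is not positive. By (c), fewer than $T$ other indices remain. Run exponential weights on their nominal predictions, or predict $0$ if none remain. This adds regret $O(\sqrt{n\ln T})=O(m\sqrt n)$, which completes the proof. □
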